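# The Black-Box Cost of Simulating the Boomerang Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

When the target has bounded Fisher information relative to the Gaussian reference measure, the Boomerang Sampler reflects $O(1)$ times per unit time in any dimension $d$. Thinning with a fixed Hessian bound nevertheless proposes of order $\sqrt d$ events. We determine how much of this overhead can be removed when the potential $U$ is available only through pointwise evaluations. In coordinates where the reference is standard, assume $\mathbb E|\nabla U|^2\le\kappa$ with $1\le\kappa\le d$, and $\nabla^2U\succeq -mI$. Fix the refreshment rate, let $d$ be large, let $\varepsilon\ge0$ be small, and let $1\le T\le e^{c\sqrt d}$. We prove that the worst-case expected number of evaluations needed to simulate the stationary process on $[0,T]$, within total variation $\varepsilon$, is of order
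$$T\,\min\Big\{\kappa T/\varepsilon,\ \ (\kappa d)^{1/4}+\sqrt{md}\Big\}.$$
The second term is attained without error by a new computational bound that needs no upper bound on the Hessian. For convex $U$ and bounded $\kappa$, the optimal cost of exact simulation is therefore $d^{1/4}$ per unit time. The lower bound extends to any sampler with continuous trajectories that has sufficiently small bias and explores the target at controlled mean square speed.

## 1 Introduction

Piecewise deterministic Monte Carlo methods, such as the Bouncy Particle Sampler (Bouchard-Côté et al., 2018) and the Zig-Zag Sampler (Bierkens et al., 2019), can be simulated without discretisation error. The usual tool is Poisson thinning (Lewis & Shedler, 1979). Events are proposed from an upper bound on the event rate, called the computational bound, and each proposal is checked by evaluating a gradient. Rejected proposals, or shadow events, need an evaluation just as accepted ones do.

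The Boomerang Sampler (Bierkens et al., 2020) makes this distinction important. Its elliptical flow preserves a Gaussian reference measure, so reflections only correct for the density $e^{-U}$ of the target relative to that measure. If $\mathbb E|\nabla U|^2$ stays bounded as the dimension grows, so does the number of reflections per unit time. However, the affine bound of that paper, based on $\|\nabla^2U\|\le M$, proposes of order $\sqrt{Md}$ events per unit time even when $U=0$. Its authors identify shadow events as an obstacle in high dimension and ask for better computational bounds.

We settle this question, up to constant factors, for the sampler without subsampling when $U$ is a black box with known bounds on its Fisher information and its negative curvature. There are three contributions.

1. We construct a computational bound from the values of $U$ at the corners of a thin parallelogram. If $\mathbb E|\nabla U|^2\le\kappa\in[1,d]$ and $\nabla^2U\succeq-mI$, it simulates the stationary process exactly with $O((\kappa d)^{1/4}+\sqrt{md})$ evaluations per unit time.
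2. We show that in high dimension no algorithm has a smaller worst-case order on this class, whether or not it uses thinning. If a small error is allowed, the better of this scheme and a simple clipping of the event rate is optimal.
3. We show that changing the flow or the jump mechanism does not remove the obstruction. It applies to every nearly unbiased sampler whose continuous trajectory reaches well separated points at controlled mean square speed. For unbiased samplers of this kind, the order $\sqrt{Md}$ is optimal even under a two-sided Hessian bound with fixed $M\le1/2$.

Earlier work on event simulation has mostly concerned upper bounds. Sutton & Fearnhead (2023) build envelopes from a concave–convex decomposition of the rate as a function of time, in the tradition of Gilks & Wild (1992). Our bound also uses convexity, but in the plane of the orbit, since a convex potential need not be convex along an ellipse. Corbella et al. (2022) find bounds numerically, and Bertazzi et al. (2022) analyse approximate schemes. Lu & Luo (2026) prove upper bounds on the query complexity of windowed thinning for the bouncy particle and Zig-Zag samplers.

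The closest lower bound that we know is due to Chevallier (2026). It shows that the *jump rate* is $\Omega(\sqrt d)$ when the target and the flow have an i.i.d. product structure and the one-dimensional divergence has non-zero variance. Counting jumps cannot give a growing bound in the regime for which the Boomerang Sampler was designed. Our bounds count evaluations, require no structure of the flow, and hold when the jump rate is bounded.

Hiding a perturbation from the queries is a classical technique (Nemirovski & Yudin, 1983). Our random perturbation adapts the random polytope of Nazarov (2003), which attains the order $d^{1/4}$ in the bound of Ball (1993) on Gaussian perimeter. That polytope has also been used for lower bounds in convexity testing (Chen et al., 2025).

### Notation

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $B(x,r)$ for an open Euclidean ball, and $(a)_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the refreshment rate.

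## 2 The Boomerang Sampler and its simulation

An affine change of variables reduces any Gaussian reference to $\gamma$, and we work in these coordinates. The target is $\Pi(dx)\propto e^{-U(x)}\gamma(dx)$. Between events the state $z=(x,v)$ follows
$$x_t=x\cos t+v\sin t,\qquad v_t=-x\sin t+v\cos t.$$
At rate $\lambda(z)=\langle v,\nabla U(x)\rangle_+$, the velocity is reflected in the hyperplane orthogonal to $\nabla U(x)$. At a fixed rate $\lambda_{\rm refr}>0$, it is redrawn from $\gamma$.

The measure $\mu=\Pi\otimes\gamma$ is stationary (Bierkens et al., 2020; Dobson & Bierkens, 2023). The quantity
$$H=|x|^2+|v|^2$$
changes only at refreshments. The motion between refreshments is thus confined to a compact set, and no growth condition on $U$ is needed.

Let $\mathcal U_d(\kappa,m)$ be the class of $C^2$ potentials with $e^{-U}\in L^1(\gamma)$ such that
$$\mathbb E_\Pi|\nabla U|^2\le\kappa,\qquad \nabla^2U\succeq-mI .$$
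Throughout, $1\le\kappa\le d$, $m\ge0$, and
$$K_\star=(\kappa d)^{1/4}+\sqrt{md}.$$

The case $m=0$ is that of a log-concave likelihood with its Gaussian prior as reference. The case $m=1$ is that of a log-concave target. For $m<1$ the target satisfies a Poincaré inequality with constant $1/(1-m)$. Hence for bounded $\kappa$ and $m\le1/2$, both hypotheses in Section 3.2 of Bierkens et al. (2020) hold on the whole class.

### 2.1 Algorithms and their cost

An algorithm knows the parameters of the class and receives a starting point $X_0\sim\Pi$. It may use unlimited randomness, memory and arithmetic. It learns about $U$ through *queries*: it chooses any point of $\mathbb R^d$, adaptively, and receives $U$ and $\nabla U$ there. After an almost surely finite number $Q$ of queries, it outputs a continuous path $(X_t)_{0\le t\le T}$. Our lower bounds remain valid if a query returns all derivatives that exist at the point.

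The *simulation error* at $U$ is the total variation distance between the law of the output and the law of the position path of the stationary Boomerang Sampler. Define
$$\mathcal C_d(\kappa,m,T,\varepsilon)=\inf\ \sup_{U\in\mathcal U_d(\kappa,m)}\mathbb E_U Q,$$
where the infimum is over algorithms with simulation error at most $\varepsilon$ on the whole class.

### 2.2 The parallelogram bound

For $0<h\le1$, let
$$P_h(z)=\{\xi x+\eta v:\ |\xi-1|\le2h^2,\ |\eta|\le2h\}.$$
This parallelogram is centred at $x$, is long in the direction of motion, and is just wide enough to contain an arc of the orbit of duration $h$. Put
$$\omega_h(z)=\max_{\pm,\pm}\,U\big((1\pm2h^2)x\pm2hv\big)-U(x)+8mh^2H, \tag{1}$$
where the maximum is over the four corners. The algorithm repeats two steps.

1. Starting from $h=h_0:=1/(4K_\star)$, halve $h$ until $\omega_h(z)\le1$ at the current state.
2. Simulate by thinning with the constant bound $3/h$. Stop after time $h$, at the first reflection or refreshment, or at time $T$, whichever comes first.

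We call each repetition a *window*.

**Proposition 2.1.** *For $U\in\mathcal U_d(\kappa,m)$ this algorithm simulates the Boomerang Sampler exactly. Started from $\mu$ and run for time $T\ge1$, it satisfies $\mathbb EQ\le CTK_\star$.*

The proof is in Appendix A. To see where the fourth root comes from, take $m=0$. A corner is obtained by moving along the orbit for time $O(h)$ and then dilating by $1+O(h^2)$. These operations typically change $U$ by $O(h\sqrt\kappa)$ and $O(h^2\sqrt{\kappa d})$ respectively. Both changes are bounded when $h$ is of order $(\kappa d)^{-1/4}$.

## 3 Scaling with dimension and accuracy

### 3.1 The optimal cost of simulation

**Theorem 3.1.** *There are $c,C>0$, depending only on $\lambda_{\rm refr}$, such that the following holds. If $d\ge C$, $1\le\kappa\le d$, $m\ge0$, $0\le\varepsilon\le c$ and $1\le T\le e^{c\sqrt d}$, then*
$$c\,T\min\{\kappa T/\varepsilon,\,K_\star\}\ \le\ \mathcal C_d(\kappa,m,T,\varepsilon)\ \le\ C\,T\min\{\kappa T/\varepsilon,\,K_\star\},$$
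*where $\kappa T/0=\infty$. The lower bound holds for the cost at the single potential*
$$U_0(x)=\tfrac a2|x|^2,\qquad a=\sqrt{\kappa/(8d)}. \tag{2}$$

The potential $U_0$ describes a Gaussian target whose reference variance is misspecified, as in Section 4.3 of Bierkens et al. (2020). An algorithm that is accurate on the whole class must pay the stated cost even there.

Take $\kappa=T=1$, so that at most one reflection is expected. Convex potentials then require of order $d^{1/4}$ queries for every $\varepsilon\le d^{-1/4}$. With $m=1/2$, they number of order $\sqrt d$ for every $\varepsilon\le d^{-1/2}$. The full cost of exact simulation is thus already incurred at polynomial accuracy.

### 3.2 Other samplers with continuous trajectories

We now drop the requirement that the output resemble the Boomerang Sampler. The *bias* of an algorithm at $U$ is the total variation distance between $\Pi$ and
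$$\bar\nu=\frac1T\int_0^T\operatorname{Law}(X_t)\,dt .$$
An exactly simulated stationary process with marginal $\Pi$ has zero bias. So does a constant path, and we therefore need a measure of progress.

For an integer $N\ge2$ and $A\ge1$, call an absolutely continuous path *$(N,A)$-mobile* if it passes through $N$ points at mutual distance at least $\sqrt d/A$, and
$$T\int_0^T|\dot X_t|^2dt\le AN^2d .$$
Independent draws from $\gamma$ lie at distance of order $\sqrt d$, so $N$ plays the role of a number of effective samples. With standard Gaussian velocities, the displayed condition says that $T=O(N)$.

**Theorem 3.2.** *For every $A\ge1$ there is $c>0$, depending only on $A$, with the following property. Let $d\ge1/c$, $K\ge1/c$ and $2\le N\le e^{cK^2}$.*

*(i) Let $K\le K_\star/4$. Suppose that an algorithm has bias at most $c\min\{\kappa/K^2,\,1/(NK)\}$ on $\mathcal U_d(\kappa,m)$, and that its output at $U_0$ is $(N,A)$-mobile with probability at least $1/A$. Then $\mathbb E_{U_0}Q\ge cNK$.*

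*(ii) Let $K=\sqrt{Md}$ with $M\le1/2$. Suppose that an algorithm has zero bias at every smooth $U$ with $\|\nabla^2U\|\le M$ and $\mathbb E_\Pi|\nabla U|^2\le1$, and that its output at $U=0$ is $(N,A)$-mobile with probability at least $1/A$. Then $\mathbb E_{U=0}\,Q\ge cN\sqrt{Md}$.*

No Markov property is assumed. By Lemma B.2, the Boomerang Sampler is mobile at both potentials with $N$ of order $T$. Proposition 2.1 therefore attains the order in (i) at $K=K_\star/4$. Part (ii) shows that the order $\sqrt{Md}$ of the affine bound cannot be improved under its own hypothesis.

### 3.3 The hard potentials

The potential $U_0$ has curvature $a+m$ to spare, so we can add concave caps to it and remain in the class. We place the caps at the points of a Poisson process. Their slope is of order $K$, and they cover a fraction at most $p$ of the target on average. They therefore contribute $O(pK^2)$ to the Fisher information.

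In high dimension, two large balls of equal radius overlap very little even when their centres are fairly close. As a result, a query that finds no cap says little about points more than $O(\sqrt d/K)$ away. A path of diameter $\sqrt d$ built with far fewer than $K$ queries therefore enters the caps as though they were absent, whereas the target penalises them. Appendices B and C make this argument precise.

## 4 Conclusion

For convex potentials with bounded relative Fisher information, the cost of simulating the Boomerang Sampler can be reduced to order $d^{1/4}$ per unit time. In the black-box model it cannot be reduced further. If a fixed amount of negative curvature is allowed, the optimal order is $\sqrt d$. In both cases the bounded reflection rate does not translate into a bounded number of evaluations.

The lower bounds do not cover computational bounds that use the algebraic form of a likelihood. Nor do they cover discrete-time methods such as elliptical slice sampling (Murray et al., 2010), which need not be correct between iterates. We have not optimised the constants or tested the parallelogram bound numerically. The optimal number of partial derivative evaluations for the Factorised Boomerang Sampler is not determined here.

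## A Computational bounds

**Lemma A.1 (Parallelogram bound).** *Suppose $\nabla^2U\succeq-mI$, let $0<h\le1$, and let $z_t$ be the flow started from $z$.*

*(a) We have $\omega_h(z)\ge4mh^2H$, and $|U(y)-U(x)|\le\omega_h(z)$ for $y\in P_h(z)$.*

*(b) For $0\le t\le h$, we have $\lambda(z_t)\le3\omega_h(z)/h$.*

*(c) If $h\le1/2$ and $0\le t\le h/2$, then $\omega_h(z)\le3\omega_{2h}(z_t)$.*

*Proof.* (a) On $P_h(z)$ we have $|y-x|^2\le8h^2H$. The function $\Psi(y)=U(y)+\frac m2|y-x|^2$ is convex, so its maximum on $P_h(z)$ is attained at a corner. Thus
$$\Psi(y)\le U(x)+\omega_h(z)-4mh^2H .$$
This gives the upper bound on $U(y)$ and, at $y=x$, the first claim. The point $2x-y$ also lies in $P_h(z)$, so
$$\Psi(y)\ge2U(x)-\Psi(2x-y)\ge U(x)-\omega_h(z)+4mh^2H .$$
The lower bound on $U(y)$ follows.

(b) Both $x_t$ and
$$x_t+hv_t=(\cos t-h\sin t)x+(\sin t+h\cos t)v$$
lie in $P_h(z)$. By the Hessian bound and (a),
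$$h\langle v_t,\nabla U(x_t)\rangle\le U(x_t+hv_t)-U(x_t)+\tfrac12mh^2H\le3\omega_h(z).$$

(c) We have $\xi x+\eta v=\xi'x_t+\eta'v_t$, where $\xi'=\xi\cos t+\eta\sin t$ and $\eta'=\eta\cos t-\xi\sin t$. If $|\xi-1|\le2h^2$ and $|\eta|\le2h$, then $|\xi'-1|\le8h^2$ and $|\eta'|\le4h$. Hence $P_h(z)\subset P_{2h}(z_t)$. Applying (a) at $z_t$ gives
$$\omega_h(z)\le2\omega_{2h}(z_t)+8mh^2H\le3\omega_{2h}(z_t).\qquad\square$$

**Lemma A.2 (Short windows are rare).** *For $U\in\mathcal U_d(\kappa,m)$ and $0<h\le1/2$,*
$$\mu(\omega_h>1/3)\le Ch^2K_\star^2 .$$

*Proof.* Normalise $U$ so that $\int e^{-U}d\gamma=1$. The Gaussian transport and logarithmic Sobolev inequalities (Talagrand, 1996; Gross, 1975) state that
$$W_2(\Pi,\gamma)^2\le2\,\mathrm{KL}(\Pi\,|\,\gamma)\le\mathbb E_\Pi|\nabla U|^2 .$$
Coupling $\Pi$ with $\gamma$, and using $1\le\kappa\le d$ and the Cauchy–Schwarz inequality, we obtain
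$$\mathbb E_\Pi|x|^2\le4d,\qquad \mathbb E_\Pi\big||x|^2-d\big|+\mathbb E_\Pi|\langle x,\nabla U\rangle|\le C\sqrt{\kappa d}. \tag{3}$$
In particular, $\mu(8mh^2H>1/9)\le Ch^2md$.

Each corner in (1) equals $rx_\vartheta$ for deterministic $r,\vartheta$ with $1\le r^2\le1+9h^2$ and $|\vartheta|\le4h$. We treat the rotation and the dilation in turn.

*Rotation.* Let $\psi=e^{-U/2}$. If $U(x_\vartheta)-U(x)>1/9$, then $\psi(x)^2\le C(\psi(x)-\psi(x_\vartheta))^2$. Since the flow preserves $\gamma\otimes\gamma$,
$$\mu\big(U(x_\vartheta)-U(x)>\tfrac19\big)\le C\vartheta^2\int|\nabla\psi|^2d\gamma\le Ch^2\kappa .$$

*Dilation.* Let $\rho$ be the Lebesgue density of $\Pi$, and put $\rho_s(x)=e^{sd}\rho(e^sx)$. Differentiating in $s$ and using (3) gives
$$\|\rho_s-\rho\|_{L^1}\le s\,\mathbb E_\Pi\big|d-|x|^2-\langle x,\nabla U\rangle\big|\le Cs\sqrt{\kappa d}.$$
Take $s=\log r\le5h^2$. Since $(r^2-1)/2\ge s$,
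$$U(rx)-U(x)\le\log\frac{\rho(x)}{\rho_s(x)}+s(d-|x|^2).$$
The first term exceeds $1/18$ with $\Pi$-probability at most $C\|\rho_s-\rho\|_{L^1}$. The second is controlled by (3) and Markov's inequality. So the set $D=\{y:U(ry)-U(y)>1/9\}$ has $\Pi(D)\le Ch^2\sqrt{\kappa d}$. By invariance of $\gamma\otimes\gamma$ again,
$$\mu\big(x_\vartheta\in D,\ U(x_\vartheta)-U(x)\le\tfrac19\big)\le e^{1/9}\,\Pi(D).$$
Summing over the four corners, and using $\kappa\le\sqrt{\kappa d}$, proves the lemma. $\square$

*Proof of Proposition 2.1.* As $h\to0$, $\omega_h\to0$ uniformly on compact sets. Step 1 therefore terminates, and windows do not accumulate in finite time. Lemma A.1(b) shows that the bound in step 2 is valid, so the simulated process $Z_t$ is exact.

Put $h_j=2^{-j}h_0$ and
$$J(z)=\sup\{j\ge1:\ \omega_{4h_j}(z)>1/3\},\qquad \sup\emptyset=0.$$
Lemma A.2 gives $\mu(J\ge j)\le C4^{-j}$.

Given its initial state, a window with $h=h_j$ uses at most $C(1+j)$ queries in expectation. If $j\ge1$, the test with $2h_j$ failed at the start of the window. By Lemma A.1(c), $J\ge j$ throughout the window, including at the left limit at its end. This holds trivially for $j=0$.

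If the window runs for its full length, then $1+j$ is at most the integral of $h_0^{-1}(1+J)2^J$ over it. If it is cut short at time $t$, then $1+j\le1+J(Z_{t-})$. Stationarity and the compensation formula for the events now give
$$\mathbb EQ\le C\Big(Th_0^{-1}\,\mathbb E_\mu\big[(1+J)2^J\big]+T\,\mathbb E_\mu\big[(\lambda+\lambda_{\rm refr})(1+J)\big]+\mathbb E_\mu[1+J]\Big).$$
The first and last expectations are bounded. The middle one is at most $C\sqrt\kappa$, because $\mathbb E_\mu\lambda^2\le\kappa$. As $\sqrt\kappa\le K_\star$, the result follows. $\square$

*Proof of the upper bound in Theorem 3.1.* It remains to attain the cost $\kappa T^2/\varepsilon$ when $\varepsilon>0$. Propose events at the constant rate $\Lambda=\kappa T/\varepsilon$ and accept them with probability $\min(\lambda,\Lambda)/\Lambda$. This takes $\Lambda T$ queries in expectation. Couple the result with the true process until the first event generated by the excess rate $(\lambda-\Lambda)_+$. Such an event occurs with probability at most
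$$T\,\mathbb E_\mu(\lambda-\Lambda)_+\le T\kappa/(4\Lambda)\le\varepsilon.\qquad\square$$

## B Geometry of trajectories

Given $K>0$, put $b=K^2/d$. For a finite set $\mathcal Q\subset\mathbb R^d$, define
$$F_{\mathcal Q}(x)=\sum_{q\in\mathcal Q}e^{-b|x-q|^2/8}.$$

**Lemma B.1 (Few queries leave part of the path unexplored).** *Let $X$ be $(N,A)$-mobile and let $0<\theta<1$. Suppose that $K$ is sufficiently large in terms of $A$, and that*
$$N\le e^{K^2/(256A^2)},\qquad \#\mathcal Q\le\frac{\theta NK}{48A}.$$
*Then $F_{\mathcal Q}(X_t)\le\theta$ on a set of times of measure at least $T/(64A^3)$.*

*Proof.* Put $D=\sqrt d/A$, so that $D\sqrt b=K/A$. Let $x_1,\dots,x_N$ be the separated points on the path. On the sphere $|x-x_k|=s$,
$$F_{\mathcal Q}(x)\le G_k(s):=\sum_{q\in\mathcal Q}e^{-b(|q-x_k|-s)^2/8}.$$
Each $q$ lies at distance less than $D/2$ from at most one $x_k$. Therefore, for large $K$,
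$$\sum_{k=1}^N\int_0^{D/4}G_k(s)\,ds\le\#\mathcal Q\,\Big(\sqrt{8\pi/b}+\frac{ND}4e^{-K^2/(128A^2)}\Big)\le\frac{6\,\#\mathcal Q}{\sqrt b}\le\frac{\theta ND}8 .$$
By Markov's inequality, the sets $\{s\in[0,D/4]:G_k(s)\le\theta\}$ have total measure at least $ND/8$.

The function $t\mapsto|X_t-x_k|$ takes every value in $[0,D/4]$, and its derivative is bounded in modulus by $|\dot X_t|$. The closed balls of radius $D/4$ about the $x_k$ are disjoint. Hence
$$\int_0^T\mathbf 1\{F_{\mathcal Q}(X_t)\le\theta\}\,|\dot X_t|\,dt\ge ND/8 .$$
The Cauchy–Schwarz inequality and $\int_0^T|\dot X_t|^2dt\le AN^2d/T$ complete the proof. $\square$

**Lemma B.2 (The Boomerang Sampler is mobile).** *There is $A$, depending only on $\lambda_{\rm refr}$, with the following property. Let $U=\frac a2|x|^2$ with $0\le a\le1$, let $d$ be large, and let $1\le T\le e^{\sqrt d}$. For some integer $N\ge2$ with $T/A\le N\le2T$, the stationary position path is $(N,A)$-mobile with probability at least $2/A$.*

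*Proof.* Let $n=\lfloor T\rfloor$. Call $k\in\{1,\dots,n\}$ *good* if the last refreshment before time $k$ falls in $[k-\frac18,k-\frac1{16}]$, and the state $(x,v)$ just after it satisfies
$$d/4\le|x|^2\le2d,\qquad|v|^2\le2d,\qquad|v^\perp|^2\ge d/4 .$$
Here $v^\perp$ is the component of $v$ orthogonal to $x$. By stationarity, each $k$ is good with probability at least some $c_1\in(0,1)$. So with probability at least $c_1/2$, there are at least $c_1n/2$ good indices.

The potential is radial. Until the next refreshment, the motion therefore stays in the plane spanned by $x$ and $e=v^\perp/|v^\perp|$, and conserves angular momentum. Given the past and the coordinates of this planar motion, $e$ is uniform on the unit sphere of $x^\perp$.

For good $k$ the speed is at most $2\sqrt d$, so $|x|/2\le|X_t|\le3|x|/2$ up to time $k$. The angular velocity is $|x||v^\perp|/|X_t|^2$, so the angle swept by time $k$ lies between $0.009$ and $\sqrt2$. It follows that $\langle X_k,e\rangle\ge\sqrt d/500$.

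Consequently, $X_k$ can be within $\sqrt d/1000$ of a given earlier point only if $e$ lies in a specified ball of radius $1/2$. This has conditional probability at most $e^{-cd}$. Except with probability $n^2e^{-cd}\le c_1/8$, the point $X_0$ and the points $X_k$ with $k$ good are thus mutually $\sqrt d/1000$ apart.

Take $N=1+\lceil c_1n/2\rceil$. Since $\mathbb E\big[T\int_0^T|\dot X_t|^2dt\big]=T^2d\le16N^2d/c_1^2$, the speed condition fails with probability at most $c_1/8$ for large $A$. The path is then mobile with probability at least $c_1/4\ge2/A$. $\square$

## C Lower bounds

### C.1 A random family of potentials

Let $U_0$ be as in (2). Its target $\Pi_0$ is centred Gaussian, with variance in $[1/2,1]$ in each coordinate. Fix $1\le K\le K_\star/4$ and $N\ge2$, and set
$$b=\frac{K^2}d,\qquad R=\frac dK,\qquad \delta=\frac1{32}\min\Big\{1,\frac{\kappa}{K^2}\Big\},\qquad p=\min\Big\{\frac\delta4,\frac1{NK}\Big\}.$$
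Then $2b\le a+m$, and
$$p\ge\tfrac1{128}\min\{\kappa/K^2,\ 1/(NK)\}. \tag{4}$$

For $S\subset\mathbb R^d$, write $|S|$ for its volume divided by that of $B(0,R)$. The intersection of two balls of radius $R$ with centres $x,x'$ lies in a ball of squared radius $(R^2-|x-x'|^2/4)_+$. Hence
$$|B(x,R)\cap B(x',R)|\le e^{-b|x-x'|^2/8}. \tag{5}$$

Let $\mathcal P$ be a Poisson process of *centres*, with mean $p|S|$ in each set $S$. Define
$$u(x)=\max_{y\in\mathcal P}\ \tfrac b2\big(R^2-|x-y|^2\big)_+ .$$
This function is $K$-Lipschitz. Both $u+\frac b2|x|^2$ and $(u-1)_++\frac b2|x|^2$ are convex, being maxima of convex functions.

Let $\phi$ be the convolution of $2(u-1)_+$ with a smooth probability density supported in $B(0,1/(2K))$. Then $\phi$ is smooth, vanishes near every point where $u=0$, and satisfies
$$\phi\ge(2u-3)_+,\qquad|\nabla\phi|\le2K,\qquad\nabla^2\phi\succeq-2bI .$$
Write $\Pi_\phi$ for the target with potential $U_0+\phi$.

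For $0\le s<d/2$, we have $u(x)>s$ exactly when $B(x,R_s)$ contains a centre, where $R_s=R\sqrt{1-2s/d}$. Moreover,
$$\tfrac12e^{-s}\le|B(x,R_s)|=(1-2s/d)^{d/2}\le e^{-s}, \tag{6}$$
where the first inequality holds for $d$ large in terms of $s$.

Finally, give a centre $y$ the weight $w(y)=\Pi_0(B(y,R))$. Let $Y=\sum_{y\in\mathcal P}w(y)$, so that $\mathbb EY=p$, and let $\mathcal G$ be the event $\{Y\le\delta\}$.

**Lemma C.1 (The target avoids the caps).** *On $\mathcal G$ we have $U_0+\phi\in\mathcal U_d(\kappa,m)$. For $0\le s<d/2$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Pi_\phi(u>s)\big]\le2e^3\,p\,e^{-3s}.$$

*Proof.* The Hessian of $U_0+\phi$ is at least $(a-2b)I\succeq-mI$. On $\mathcal G$ we have $\Pi_0(u>0)\le\delta$, so $\int e^{-\phi}d\Pi_0\ge1/2$. Thus
$$\mathbb E_{\Pi_\phi}|ax+\nabla\phi|^2\le4a^2d+16K^2\delta\le\kappa .$$
On $\mathcal G$ we also have $\Pi_\phi(u>s)\le2e^{3-2s}\Pi_0(u>s)$. By (6), $\mathbb E\,\Pi_0(u>s)\le pe^{-s}$. $\square$

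Call a point $y$ *heavy* if $w(y)>\delta/2$. For a finite set $\mathcal Q$, put $S_{\mathcal Q}=\bigcup_{q\in\mathcal Q}B(q,R)$.

**Lemma C.2 (Caps can be hidden).** *Fix $\ell\ge2$, let $\theta=e^{-\ell}/8$, and let $d$ and $K$ be large in terms of $\ell$.*

*(a) If $F_{\mathcal Q}(x)\le\theta$, the non-heavy points of $B(x,R_\ell)\setminus S_{\mathcal Q}$ form a set of normalised volume at least $e^{-\ell}/4$.*

*(b) Let $\#\mathcal Q\le1/p$. Let $S'$ be a measurable set of non-heavy points, disjoint from $S_{\mathcal Q}$, with $|S'|\le1/p$. Then*
$$\mathbb P\big(\mathcal G,\ \ \mathcal P\cap S_{\mathcal Q}=\emptyset,\ \ \mathcal P\cap S'\ne\emptyset\big)\ge\frac{p|S'|}{2e^2}.$$

*Proof.* (a) By Fubini's theorem and (5), the average of $w$ over $B(x,R)$ is at most
$$\int e^{-b|x-x'|^2/8}\,\Pi_0(dx')\le(1+b/8)^{-d/2}\le(1+K^2/32)^{-2}.$$
Since $\delta\ge1/(32K^2)$, Markov's inequality shows that the heavy points of this ball have normalised volume at most $2^{16}/K^2$. By (5), the part of the ball inside $S_{\mathcal Q}$ has normalised volume at most $\theta$. Subtracting both from the lower bound in (6) proves (a).

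(b) Consider three independent events. First, $S_{\mathcal Q}$ contains no centre, which has probability at least $e^{-1}$. Second, $S'$ contains exactly one centre, which has probability at least $p|S'|e^{-1}$. Third, the centres outside $S_{\mathcal Q}\cup S'$ have total weight at most $\delta/2$. This has probability at least $1/2$, because $p\le\delta/4$. Together these events imply the event in the statement. $\square$

### C.2 Proofs of the theorems

Run the algorithm at $U_0$, independently of $\mathcal P$. Let $\mathcal Q$ consist of $X_0$ and the queried points. If $S_{\mathcal Q}$ contains no centre, the same random choices produce the same run at $U_0+\phi$. Also $d\Pi_\phi/d\Pi_0\ge1$ wherever $u=0$. For each realisation of $\mathcal P$ and each non-negative path functional $f$, it follows that
$$\mathbb E_{U_0+\phi}\,f(X)\ \ge\ \mathbb E_{U_0}\big[f(X)\,\mathbf 1\{\mathcal P\cap S_{\mathcal Q}=\emptyset\}\big]. \tag{7}$$

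The first two proofs share a setup. Suppose that the output at $U_0$ is $(N,A)$-mobile with probability at least $1/A$. We choose $\ell$ large in terms of $A$, and then require $d$ and $K$ to be large in terms of $\ell$ and $A$. Put
$$\theta=e^{-\ell}/8,\qquad n=\Big\lfloor\frac{\theta NK}{96A}\Big\rfloor\le\frac1p .$$
If $\mathbb E_{U_0}(Q+1)>n/(2A)$, then $\mathbb E_{U_0}Q\ge cNK$ with $c$ depending only on $A$, as required. Otherwise Markov's inequality gives
$$\mathbb P_{U_0}(\mathcal E)\ge\frac1{2A},\qquad\mathcal E=\{X\text{ is }(N,A)\text{-mobile and }\#\mathcal Q\le n\}. \tag{8}$$
It therefore suffices to contradict (8). Below, $c_A$ and $C_A$ depend on $A$ but not on $\ell$.

*Proof of Theorem 3.2(i).* On $\mathcal E$, Lemma B.1 gives $F_{\mathcal Q}(X_t)\le\theta$ for a fraction at least $1/(64A^3)$ of the times. At each such time, apply Lemma C.2(b) to the set supplied by Lemma C.2(a) with $x=X_t$. A centre in that set forces $u(X_t)>\ell$.

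Let $\bar\nu_\phi$ be the time-averaged law of the output at $U_0+\phi$. By (7), (8) and Fubini's theorem,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\bar\nu_\phi(u>\ell)\big]\ge c_A\,p\,e^{-\ell}.$$
By Lemma C.1, the corresponding expectation for $\Pi_\phi$ is at most $2e^3pe^{-3\ell}$. Fix $\ell$ so that this is at most half of the displayed lower bound. Then for some realisation in $\mathcal G$, the bias at $U_0+\phi$ is at least $c_Ae^{-\ell}p/2$. This potential belongs to the class, so (4) contradicts the bias assumption when $c$ is small enough. $\square$

*Proof of the lower bound in Theorem 3.1.* Take $A$ and $N$ from Lemma B.2. If $\varepsilon\le1/A$, the output at $U_0$ is mobile with probability at least $1/A$. We choose $K$ at the end, and assume (8).

On $\mathcal E$, use Lemma B.1 repeatedly to select points $x_1,\dots,x_n$ of the path such that
$$F_{\mathcal Q\cup\{x_1,\dots,x_{i-1}\}}(x_i)\le\theta .$$
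This is possible because $2n\le\theta NK/(48A)$. Lemma C.2(a), applied with these enlarged sets, supplies $n$ disjoint sets of non-heavy points. Their union $S'$ avoids $S_{\mathcal Q}$ and satisfies $ne^{-\ell}/4\le|S'|\le n$. A centre in $S'$ forces the path to enter $\{u>\ell\}$. By (7), (8) and Lemma C.2(b),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb P_{U_0+\phi}(\text{the output enters }\{u>\ell\})\big]\ge c_A\,pNK\,e^{-2\ell}. \tag{9}$$

Now consider the true stationary process $(X_t^*,V_t^*)$ at $U_0+\phi$. Let $g=\min\{1,(u-\ell+1)_+\}$. If this process enters $\{u>\ell\}$, then
$$g(X_0^*)+\int_0^T\Big|\frac d{dt}g(X_t^*)\Big|\,dt\ge1 .$$
Almost everywhere, $g$ is differentiable with $|\nabla g|\le K\mathbf 1\{u>\ell-1\}$. At each time, $X_t^*$ has law $\Pi_\phi$ and $V_t^*$ is an independent standard Gaussian. The probability of entering is therefore at most $(1+TK)\,\Pi_\phi(u>\ell-1)$. Lemma C.1 and $T\le AN$ give
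$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb P_{U_0+\phi}(X^*\text{ enters }\{u>\ell\})\big]\le C_A\,pNK\,e^{-3\ell}. \tag{10}$$

Fix $\ell$ so that the right side of (10) is at most half that of (9). On $\mathcal G$ the two probabilities differ by at most $\varepsilon$. Using (4) and $N\ge T/A$, we conclude that
$$\varepsilon\ge c_2\min\{\kappa T/K,\ 1\}, \tag{11}$$
where $c_2>0$ depends only on $\lambda_{\rm refr}$.

Choose
$$K=\min\{K_\star/4,\ \ c_2\kappa T/(2\varepsilon)\}.$$
This exceeds any required constant when $d$ is large and $\varepsilon$ is small. The condition on $N\le2T$ in Lemma B.1 also holds. Indeed, if $K=K_\star/4$, then $K^2\ge\sqrt d/16$ while $T\le e^{c\sqrt d}$. Otherwise $K$ is at least a large constant times $T$.

With this choice, (11) is false for $\varepsilon<c_2$. Hence (8) fails, and
$$\mathbb E_{U_0}Q\ge cNK\ge cT\min\{\kappa T/\varepsilon,\ K_\star\}.\qquad\square$$

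*Proof of Theorem 3.2(ii).* Here a single bump suffices. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Taking $\chi$ radial, its gradient and Hessian have norms bounded by an absolute constant $C_0$. Put
$$\ell=\log(256A^4),\qquad r=\sqrt{C_0\ell/M},\qquad U_y(x)=\ell\,\chi\big((x-y)/r\big).$$
Then $\|\nabla^2U_y\|\le M$ and $|\nabla U_y|^2\le C_0\ell$. For large $K=\sqrt{Md}$ we have $2r\le\sqrt d/2$, so $\gamma(B(y,2r))$ is exponentially small in $d$. Thus every $U_y$ has relative Fisher information at most $1$, and the algorithm has zero bias at $U_y$.

Run the algorithm at $U=0$. Define $\mathcal Q$ as before, and let $L=T^{-1}\int_0^T\delta_{X_t}dt$ be the occupation measure of the output. A run with $\mathcal Q\cap B(y,2r)=\emptyset$ is also a run at $U_y$. On such runs, the initial density relative to $\gamma$ is $1/\int e^{-U_y}d\gamma$. Cancelling this normalising constant, zero bias gives
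$$\mathbb E\big[L(B(y,r))\,\mathbf 1\{\mathcal Q\cap B(y,2r)=\emptyset\}\big]\le e^{-\ell}\gamma(B(y,r)).$$
Integrating over $y$ and dividing by the volume of $B(0,r)$ yields
$$\mathbb E\,L\{x:\operatorname{dist}(x,\mathcal Q)\ge3r\}\le e^{-\ell}=\frac1{256A^4}. \tag{12}$$

Take $b=M$ and $\theta=e^{-9C_0\ell/8}$. Then $F_{\mathcal Q}(x)\le\theta$ implies $\operatorname{dist}(x,\mathcal Q)\ge3r$. Suppose that $\mathbb E(Q+1)\le\theta NK/(96A^2)$. With probability at least $1/(2A)$, the path is then mobile and $\#\mathcal Q\le\theta NK/(48A)$. By Lemma B.1, the left side of (12) is at least $1/(128A^4)$, a contradiction. Hence $\mathbb EQ\ge cNK$. $\square$
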